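# A one-inequality proof of the $C^{1,1}$ theorem for compensated convex transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of K. Zhang's theorem that, for a convex function $f:\mathbb R^n\to\mathbb R$ with $f(x)\le C_f|x|^2+C_1$ and for $\lambda\ge C_f>0$, the upper compensated convex transform $C^u_{2,\lambda}(f)$ is convex and of class $C^{1,1}$. Sliding one touching paraboloid towards another gives a single two-sided inequality. Convexity, differentiability and the optimal Lipschitz constant $2\lambda$ for the gradient are all read off from it. The only result quoted in the proof is that a finite convex function has a supporting affine function at each point. We deduce Zhang's $C^{1,1}$ approximation theorems for squared distance functions and for continuous functions of at most quadratic growth.

*Keywords:* Compensated convex transforms; Convex envelope; Touching paraboloids; $C^{1,1}$ approximation; Squared distance function

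## 1. Introduction

In this paper we give a direct proof of the main regularity theorem for the transforms introduced by Zhang in [14]. We write $C[F]$ for the convex envelope of $F$, that is, the supremum of its convex minorants.

**Definition 1.1** ([14]). Let $f:\mathbb R^n\to\mathbb R$ satisfy
$$f(x)\le C_f|x|^2+C_1,\qquad x\in\mathbb R^n, \tag{1.1}$$
with $C_f>0$ and $C_1\ge0$. For $\lambda\ge C_f$, the *upper transform* of $f$ is
$$C^u_{2,\lambda}(f)=\lambda|\cdot|^2-C\big[\lambda|\cdot|^2-f\big]. \tag{1.2}$$
When $-f$ satisfies (1.1), the *lower transform* is $C^l_{2,\lambda}(f)=-C^u_{2,\lambda}(-f)$.

The theorem in question is [14, Th. 4.1]. It says that if $f$ is convex, $|f|$ satisfies (1.1) and $\lambda>C_f$, then $u=C^u_{2,\lambda}(f)$ is convex and differentiable, and $Du$ is $8\lambda$-Lipschitz. We prove it by producing vectors $p_x$ such that
$$\frac1{4\lambda}|p_x-p_y|^2\le u(y)-u(x)-p_x\cdot(y-x)\le\lambda|y-x|^2,\qquad x,y\in\mathbb R^n. \tag{1.3}$$
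All three assertions follow at once, with $2\lambda$ in place of $8\lambda$.

Let us compare this with the earlier routes to the theorem.

(i) The proof in [14] starts from the $C^1$ theorem of Ball, Kirchheim and Kristensen for quasi-convex envelopes [2]. It obtains a quadratic bound from a measure representing the gradient of the envelope, and ends with an oscillation estimate for convex functions.

(ii) One can use the regularity theory of convex envelopes instead [5,8,9]. The shortest version we know is that of Azagra, Le Gruyer and Mudarra [1, Th. 2.3, Prop. 2.2], which already yields the constant $2\lambda$. One represents the envelope by almost optimal convex combinations and transfers a bound on second differences to it. One then needs a differentiability criterion for convex functions, and the theorem that a convex and semiconcave function has a Lipschitz gradient.

(iii) By Legendre biconjugation, $u$ is the inf-convolution of a sup-convolution of $f$, a limiting case of the Lasry–Lions regularization [10]. One checks that both operations preserve convexity. One then applies either Moreau's theorem on the smoothness of his envelope [11], or again the theorem on semiconvex and semiconcave functions. Short arguments of this kind are given by Bernard [3, Lemmas 1, 3, 4 and 6] and in [6].

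Routes (ii) and (iii) first establish a structural property of $u$ and then pass to a separate regularity theorem. The proof below has no such second stage. It also needs no representation of the envelope by convex combinations, no conjugate function and no proximal map. It consists of differentiating one polynomial in one variable and completing a square.

The individual devices are classical.

- Comparison with an average of translates is the usual way to prove semiconvexity in obstacle problems [7, Lemma 4.2.3]. Its geometric form is the convexity of the set of centres of equal balls inside a convex body, which Cappello [4] uses to study convex envelopes.
- Our differentiation at $t=0$ is the one that gives the variational inequality for nearest points and proximal points [11].
- The completion of the square is the standard one for smooth convex functions [12, Th. 2.1.5].
- The left half of (1.3) is the condition $(CW^{1,1})$ of [1]. Our inequality (2.4) appears in [1, Lemma 2.6] as a consequence of that condition.

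Our contribution is to obtain (2.4) directly from (1.2), before $u$ is known to be convex or differentiable. We claim no novelty for the statements or the constants.

Section 2 contains the whole proof of the main theorem. In Section 3 we deduce the other two $C^{1,1}$ results, [14, Th. 3.1] and [14, Cor. 4.1], together with the convergence of the transforms. Section 4 shows by examples that the constants for convex functions and for squared distance functions are attained.

## 2. Upper transforms of convex functions

In this section we prove the following result, which contains [14, Th. 4.1].

**Theorem 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and satisfy* (1.1). *Let $\lambda\ge C_f$ and $u=C^u_{2,\lambda}(f)$. Then*

(i) *$u$ is convex;*

(ii) *$u$ is differentiable,* (1.3) *holds with $p_x=Du(x)$, and*
$$|Du(x)-Du(y)|\le2\lambda|x-y|,\qquad x,y\in\mathbb R^n. \tag{2.1}$$

We use one standard fact [13, Th. 23.4]: if $g:\mathbb R^n\to\mathbb R$ is convex and $x\in\mathbb R^n$, there is an affine function $\ell\le g$ with $\ell(x)=g(x)$.

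We first restate the definition of $u$, for which convexity of $f$ is not needed. Put $g=C[\lambda|\cdot|^2-f]$. Since $-C_1\le g\le\lambda|\cdot|^2-f$, the convex function $g$ is finite and $u\ge f$. By a *paraboloid* we mean a function $P=\lambda|\cdot|^2-\ell$ with $\ell$ affine. An affine function lies below $\lambda|\cdot|^2-f$ exactly when it lies below $g$. Hence, for every paraboloid $P$,
$$P\ge f\iff P\ge u. \tag{2.2}$$

**Proof of Theorem 2.1.** For each $x$, a supporting affine function of $g$ at $x$ gives a paraboloid $P_x\ge u\ge f$ with $P_x(x)=u(x)$. Write it as
$$P_x(z)=u(x)+p_x\cdot(z-x)+\lambda|z-x|^2. \tag{2.3}$$

Fix $x,y,h\in\mathbb R^n$. For $0\le t\le1$ define
$$R_t(z)=(1-t)\,P_x(z-th)+t\,P_y\big(z+(1-t)h\big).$$
This is again a paraboloid, and by the convexity of $f$,
$$R_t(z)\ge(1-t)f(z-th)+tf\big(z+(1-t)h\big)\ge f(z).$$
So (2.2) gives $R_t(x)\ge u(x)=R_0(x)$. The polynomial $t\mapsto R_t(x)$ therefore has a non-negative derivative at $t=0$, that is,
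$$P_y(x+h)-u(x)-p_x\cdot h\ge0. \tag{2.4}$$

With $h=y-x+k$, inequality (2.4) reads
$$(p_x-p_y)\cdot k-\lambda|k|^2\le u(y)-u(x)-p_x\cdot(y-x).$$
Take $k=(p_x-p_y)/(2\lambda)$, and bound the right-hand side using $u(y)\le P_x(y)$. We obtain (1.3):
$$\frac1{4\lambda}|p_x-p_y|^2\le u(y)-u(x)-p_x\cdot(y-x)\le\lambda|y-x|^2 .$$

The middle term is non-negative and vanishes for $y=x$. Thus $u$ is the supremum of the affine functions $y\mapsto u(x)+p_x\cdot(y-x)$, and is convex. The middle term is $O(|y-x|^2)$, so $u$ is differentiable with $Du(x)=p_x$. Comparing the two outer terms gives (2.1). $\square$

**Remark 2.1.** Inequality (2.4) says that the tangent plane of $P_x$ at $x$ lies below every $P_y$. If it did not, sliding $P_x$ slightly towards $P_y$ would lower its value at $x$ while keeping it above $f$.

## 3. Squared distance functions and mixed transforms

In this section we apply Theorem 2.1 to functions that need not be convex. The first result comes from adding a multiple of $|x|^2$.

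**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ satisfy* (1.1), *and let $f+\sigma|\cdot|^2$ be convex for some $\sigma\ge0$. For $\lambda\ge C_f$, the function $C^u_{2,\lambda}(f)$ is differentiable and its gradient is $2\max\{\lambda,\sigma\}$-Lipschitz.*

**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be non-empty and closed, let $d=\operatorname{dist}(\cdot,K)$, and let $\lambda>0$. Then $C^l_{2,\lambda}(d^2)$ is differentiable, its gradient is $2\max\{1,\lambda\}$-Lipschitz, and*
$$\frac{\lambda}{1+\lambda}\,d^2\le C^l_{2,\lambda}(d^2)\le d^2. \tag{3.1}$$
*In particular, its zero set is $K$, and it tends to $d^2$ uniformly on compact sets as $\lambda\to\infty$.*

**Theorem 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and satisfy* (1.1).

(i) *As $\lambda\to\infty$, $C^u_{2,\lambda}(f)\to f$ uniformly on compact sets.*

(ii) *If $f$ is $C^{1,1}$ near $x_0$, then $C^u_{2,\lambda}(f)(x_0)=f(x_0)$ for all large $\lambda$.*

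(iii) *Suppose that $-f$ also satisfies* (1.1). *For $\lambda,\tau\ge C_f$, the mixed transform $C^u_{2,\tau}[C^l_{2,\lambda}(f)]$ is differentiable and its gradient is $2\max\{\lambda,\tau\}$-Lipschitz. It tends to $f$ uniformly on compact sets as $\min\{\lambda,\tau\}\to\infty$.*

**Remark 3.1.** Theorem 3.2 contains [14, Th. 3.1], where $K$ is compact and the constant is $8+10\lambda$. The constant $2\max\{1,\lambda\}$ is due to Zhang, Crooks and Orlando [15, Prop. 2.13]. Theorem 3.3(iii) contains [14, Cor. 4.1]. Parts (i) and (ii) are included for completeness, and their proofs are essentially those of [14, Th. 2.3].

**Proof of Theorem 3.1.** Put $\mu=\lambda+\sigma$ and $u=C^u_{2,\mu}(f+\sigma|\cdot|^2)$. Theorem 2.1 applies to $u$, and (1.2) gives $C^u_{2,\lambda}(f)=u-\sigma|\cdot|^2$.

Let $e=x-y$ and $w=Du(x)-Du(y)$. Add the left inequality in (1.3), with parameter $\mu$, to the same inequality with $x$ and $y$ exchanged. This gives $|w|^2\le2\mu\,w\cdot e$, or equivalently $|w-\mu e|\le\mu|e|$. Hence
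$$|w-2\sigma e|\le\big(\mu+|\mu-2\sigma|\big)|e|=2\max\{\lambda,\sigma\}\,|e|.\qquad\square$$

**Proof of Theorem 3.2.** The function $f=-d^2$ satisfies (1.1) with $C_f=\lambda$, and
$$f(x)+|x|^2=\sup_{a\in K}\big(2a\cdot x-|a|^2\big)$$
is convex. Theorem 3.1 with $\sigma=1$ gives the regularity of $C^l_{2,\lambda}(d^2)=-C^u_{2,\lambda}(f)$.

The upper bound in (3.1) is the inequality $C^u_{2,\lambda}(f)\ge f$. For the lower bound, fix $x$. From $d(x)\le d(z)+|z-x|$ and the Cauchy–Schwarz inequality,
$$d(x)^2\le\Big(1+\frac1\lambda\Big)\big(d(z)^2+\lambda|z-x|^2\big).$$
So the paraboloid $z\mapsto\lambda|z-x|^2-\frac{\lambda}{1+\lambda}d(x)^2$ lies above $f$. Apply (2.2) and evaluate at $z=x$. $\square$

**Proof of Theorem 3.3.** (i) Fix $r,\varepsilon>0$. Choose $\delta>0$ such that $f(z)\le f(x)+\varepsilon$ whenever $|x|\le r$ and $|z-x|\le\delta$. By (1.1), for $|x|\le r$ and all $z$,
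$$f(z)-f(x)\le2C_f|z-x|^2+A,\qquad A=2C_fr^2+C_1+\max_{|y|\le r}|f(y)|.$$
Thus, if $\lambda\ge2C_f+A/\delta^2$ and $|x|\le r$, the paraboloid $z\mapsto f(x)+\varepsilon+\lambda|z-x|^2$ lies above $f$. By (2.2),
$$f(x)\le C^u_{2,\lambda}(f)(x)\le f(x)+\varepsilon,\qquad |x|\le r.$$

(ii) The quotient
$$\frac{f(z)-f(x_0)-Df(x_0)\cdot(z-x_0)}{|z-x_0|^2},\qquad z\ne x_0,$$
is bounded above on a small ball about $x_0$ because $Df$ is Lipschitz there. It is bounded above outside that ball by (1.1). For large $\lambda$ there is therefore a paraboloid above $f$ with value $f(x_0)$ at $x_0$, and (2.2) gives the claim.

(iii) Let $v=C^l_{2,\lambda}(f)$. Then $v+\lambda|\cdot|^2=C[f+\lambda|\cdot|^2]$ is finite and convex. Also $v\le f$, so $v$ satisfies (1.1). Theorem 3.1 gives the regularity of $C^u_{2,\tau}(v)$. The upper transform preserves order by (1.2), so
$$C^l_{2,\lambda}(f)\le C^u_{2,\tau}(v)\le C^u_{2,\tau}(f).$$
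Both outer terms tend to $f$ uniformly on compact sets, by (i) applied to $-f$ and to $f$. $\square$

## 4. Examples

In this section we check that the Lipschitz constants in Theorems 2.1 and 3.2 cannot be lowered, for any $n\ge1$ and $\lambda>0$. Similar computations appear in [14, Example 5.4, Lemma 3.3].

Write $x=(x_1,x')$ and $s_+=\max\{s,0\}$. For $a>0$,
$$C\big[(|x_1|-a)^2+|x'|^2\big]=(|x_1|-a)_+^2+|x'|^2. \tag{4.1}$$
Indeed, the right-hand side is a convex minorant. It agrees with the given function for $|x_1|\ge a$ and is constant on each segment from $(-a,x')$ to $(a,x')$, so no convex minorant exceeds it.

**Example 4.1.** Let $f(x)=|x_1|$. Then
$$\lambda|x|^2-f(x)=\lambda\Big[\Big(|x_1|-\frac1{2\lambda}\Big)^2+|x'|^2\Big]-\frac1{4\lambda}.$$
By (4.1), $C^u_{2,\lambda}(f)(x)=\lambda x_1^2+1/(4\lambda)$ for $|x_1|\le1/(2\lambda)$. So the constant $2\lambda$ in (2.1) is attained.

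**Example 4.2.** Let $K=\{(1,0),(-1,0)\}\subset\mathbb R\times\mathbb R^{n-1}$. Then
$$d(x)^2+\lambda|x|^2=(1+\lambda)\Big[\Big(|x_1|-\frac1{1+\lambda}\Big)^2+|x'|^2\Big]+\frac\lambda{1+\lambda},$$
and (4.1) gives
$$C^l_{2,\lambda}(d^2)(x)=\begin{cases}\frac{\lambda}{1+\lambda}-\lambda x_1^2+|x'|^2,&|x_1|\le\frac1{1+\lambda},\\[2pt](|x_1|-1)^2+|x'|^2,&|x_1|\ge\frac1{1+\lambda}.\end{cases}$$
The second derivative in $x_1$ takes the values $-2\lambda$ and $2$. So the constant $2\max\{1,\lambda\}$ is attained.

## References

Where an arXiv number is given, statement numbers refer to the arXiv version.

[1] D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018); arXiv:1706.02235.

[2] J.M. Ball, B. Kirchheim, J. Kristensen, Regularity of quasiconvex envelopes, Calc. Var. Partial Differ. Equ. 11 (2000) 333–359.

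[3] P. Bernard, Lasry–Lions regularization and a lemma of Ilmanen, Rend. Semin. Mat. Univ. Padova 124 (2010) 221–229; arXiv:1001.3129.

[4] A. Cappello, An approximate inner ball condition characterizing $C^{1,\alpha}$ convex bodies, preprint, 2026, arXiv:2610.36238.

[5] M. Cepedello Boiso, On regularization in superreflexive Banach spaces by infimal convolution formulas, Studia Math. 129 (1998); arXiv:math/9706214.

[6] A. Daniilidis, M. Haddou, E. Le Gruyer, O. Ley, Explicit formulas for $C^{1,1}$ Glaeser–Whitney extensions of 1-fields in Hilbert spaces, arXiv:1706.01721.

[7] X. Fernández-Real, X. Ros-Oton, Integro-Differential Elliptic Equations, Birkhäuser, 2024; arXiv:2411.12455.

[8] A. Griewank, P.J. Rabier, On the smoothness of convex envelopes, Trans. Amer. Math. Soc. 322 (1990) 691–709.

[9] B. Kirchheim, J. Kristensen, Differentiability of convex envelopes, C. R. Acad. Sci. Paris Sér. I Math. 333 (2001) 725–728.

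[10] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[11] J.J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[12] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[13] R.T. Rockafellar, Convex Analysis, Princeton Univ. Press, 1970.

[14] K. Zhang, Compensated convexity and its applications, Ann. Inst. H. Poincaré Anal. Non Linéaire 25 (2008) 743–771.

[15] K. Zhang, E. Crooks, A. Orlando, Compensated convexity, multiscale medial axis maps and sharp regularity of the squared distance function, SIAM J. Math. Anal. 47 (2015); arXiv:1508.05522.
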